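# How Long Will They Stay? Minimax Regret for Heteroscedastic Linear Bandits With Reneging

Claude

*Autonomous unpublished manuscript*

## Abstract

In many services a single disappointing outcome ends the relationship with a user, and the provider wants to postpone that event. Hsieh, Liu, Bhattacharya and Kumar (2019) modeled this problem as a heteroscedastic linear bandit with reneging and proved a regret bound of $O(\sqrt{T\log^3T})$ over $T$ users. This paper determines the minimax regret of their model. For contexts of dimension $d\ge2$ fixed in advance, $K\ge2$ actions, expected lifetimes bounded by $H\ge4$, and all large $T$, it is

$$\Theta\Big(\log H\,\sqrt{d\,\min\{d,\log K\}\,H\,T\log T}\Big)$$

with universal constants. A policy that knows neither $H$ nor $T$ attains the rate $d\log H\sqrt{HT\log T}$ with high probability for any number of actions, even when users are chosen adaptively. This improves the earlier bound by a factor of order at least $\sqrt{dH}\log T$.

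## 1 Introduction

A clinic, an investment fund and a cloud platform each serve the same client many times, and each can lose that client after one bad result. The chance of a bad result depends on the spread of the outcome as well as its mean, and both vary with the client and the decision.

Hsieh et al. (2019) captured this situation with Gaussian outcomes whose mean and variance are linear in a context. A user leaves at the first outcome below a personal satisfaction level. Their HR-UCB policy has regret $O(\sqrt{T\log^3T})$.

That notation hides a factor $d^{3/2}$ and a global Lipschitz constant of the expected lifetime. When lifetimes of length $H$ are possible, this constant is at least of order $H\log H$. The dependence matters because $H$ grows exponentially with the squared standardized margin between the mean and the satisfaction level. To our knowledge, neither a sharper bound nor a lower bound has appeared for this model.

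Our starting point is that a long lifetime makes an estimation error more expensive, but also supplies more observations. A policy that learns from every round can therefore pay $\sqrt H$ in place of $H$.

**Contributions.**

1. We give a weighted regression that estimates the variance parameter at the same rate as the mean parameter. Its confidence radius is of order $\sqrt{d\log n}$, compared with $d\log n$ in Hsieh et al. (Theorem 1).
2. We propose two policies. HR-Design handles adaptive users and arbitrary action sets (Theorem 3). HR-Elim gains further when there are few actions and the users are fixed in advance (Theorem 4).
3. We prove a lower bound that matches in $d$, $K$, $H$ and $T$ at once, logarithms included (Theorem 5).

| Result | Leading term of the bound |
|---|---|
| HR-UCB (Hsieh et al., 2019) | at least $d^{3/2}H\log H\sqrt{T\log^3T}$ |
| HR-Design | $d\log H\sqrt{HT\log T}$ |
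| HR-Elim | $\log H\sqrt{d\log K\cdot HT\log T}$ |
| Lower bound | $\log H\sqrt{d\min\{d,\log K\}HT\log T}$ |

## 2 Related Work

Three lines of research bear on this paper.

**Bandits With Departing Users.** Schmit and Johari (2018) and Ben-Porat et al. (2022) study other models of abandonment, without a context-dependent variance to be learned. The closest work is Hsieh et al. (2019), whose model and squared-residual regression we adopt. Our approach differs in two respects. First, HR-UCB retains $O(T)$ outcomes and updates between users, whereas HR-Design updates after every round. Exploring within a lifetime is an extension that they proposed. Second, we replace their global Lipschitz estimate by a multiplicative local one.

**Linear Contextual Bandits.** For ordinary linear rewards, OFUL has regret $O(d\sqrt T\log T)$ (Abbasi-Yadkori et al., 2011). The log-determinant barrier of Foster et al. (2020), which extends Foster and Rakhlin (2020), gives $O(d\sqrt{T\log T})$. We use that barrier with relative gaps, in the spirit of Foster and Krishnamurthy (2021).

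For $K\le2^{d/2}$ actions fixed in advance, Li et al. (2019) prove a lower bound $\Omega(\sqrt{dT\log K\log(T/d)})$. They match it up to iterated logarithms by using variable confidence levels in the layered scheme of Auer (2002) and Chu et al. (2011). HR-Elim and our lower bound adapt their two constructions. For adaptive action sets, the dependence on $K$ is different (Jin, 2026).

**Variance and Curvature.** Weighting by optimistic variance estimates and by uncertainty comes from Zhou et al. (2021), Zhou and Gu (2022) and He et al. (2022). Weltz et al. (2023) learn a parametric variance for pure exploration. Jia et al. (2024) test for large uncertainty before randomizing, and our probing step follows their idea. Removing global curvature constants from the leading term is a theme of generalized linear bandits (Faury et al., 2020; Abeille et al., 2021), including those with an observed dispersion (Kim et al., 2026).

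These results do not cover our problem. Here the variance is unknown and enters the objective, and the outcomes determine how many observations are collected.

## 3 Problem Formulation

Users $t=1,2,\dots$ are served one at a time. User $t$ reveals a satisfaction level $\beta_t\in\mathbb R$ and a nonempty compact set $\mathcal X_t$ of at most $K\le\infty$ contexts in the unit ball of $\mathbb R^d$. We identify actions with contexts. Users are *oblivious* if all pairs $(\mathcal X_t,\beta_t)$ are fixed in advance, and *adaptive* if they may depend on the past.

We number the rounds $n=1,2,\dots$ across all users and write $t(n)$ for the user in round $n$. The policy picks $x_n\in\mathcal X_{t(n)}$ and observes

$$r_n=\mu(x_n)+\sqrt{v(x_n)}\,Z_n,\qquad \mu(x)=\theta_*^\top x,\qquad v(x)=f(\phi_*^\top x).$$

Here $Z_n$ is a fresh standard normal variable. The unknown parameters satisfy $\|\theta_*\|\le1$ and $\|\phi_*\|\le L$. The function $f(z)=f(0)+M_fz$ is known, with $M_f>0$, $\sigma_{\min}^2=f(-L)>0$ and $\sigma_{\max}^2=f(L)$. Put

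$$\psi_*=M_f\phi_*,\qquad \kappa=\max\{\sigma_{\min}^{-2},\ \sigma_{\max}^4/\sigma_{\min}^4\},\qquad \tau=M_fL/f(0)\in(0,1).$$

User $t$ reneges at the first outcome below $\beta_t$. Let $s_t$ be the number of rounds of this user, and let $N_T=\sum_{t\le T}s_t$. Define

$$p_t(x)=\Phi\Big(\frac{\beta_t-\mu(x)}{\sqrt{v(x)}}\Big),\qquad h_t(x)=\frac1{p_t(x)},\qquad h_t^*=\max_{x\in\mathcal X_t}h_t(x),$$

where $\Phi$ is the standard normal distribution function. We assume $h_t^*\le H$ and write

$$\ell=\log(eH),\qquad \Lambda_T=\sum_{t\le T}h_t^*\le HT.$$

The assumption $\beta_t\ge-B$ of Hsieh et al. implies ours, with $H=1/\Phi(-(B+1)/\sigma_{\min})$.

Let $\mathcal F_n$ be the history just before $x_n$ is drawn, and let $\mathcal F_n^+$ also include $x_n$. Let $\mathcal G_t$ be the history just after user $t$ arrives. The pseudo regret is

$$\mathrm{Regret}_T=\sum_{t\le T}\big(h_t^*-\mathbb E[s_t\mid\mathcal G_t]\big)\in[0,HT].$$

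For HR-UCB, this is the quantity bounded in Theorem 3 of Hsieh et al. Throughout, $c$ and $C$ are positive universal constants, and $\|x\|_A^2=x^\top Ax$.

## 4 Algorithms and Results

### 4.1 Heteroscedastic Regression

This section applies to any adaptively chosen sequence of contexts.

#### 4.1.1 Weighted Least Squares Estimators

Fix $\delta\in(0,1)$. Let $Y=1+Z^2$ with $Z$ standard normal, and let $C_0=81\,\mathbb E[Y^4e^{Y/4}]<\infty$. Define

$$\rho_n^2=(104+16C_0)\big(d\log(1+\kappa n/d)+\log(2/\delta)\big).$$

Start from $\hat\theta_1=\hat\psi_1=0$, $V_1=I$ and $W_1=\sigma_{\max}^{-4}I$. In round $n$, the estimates and their widths are

$$\hat\mu_n(x)=\hat\theta_n^\top x,\qquad \hat v_n(x)=f(0)+\hat\psi_n^\top x,\qquad \tilde v_n(x)=\max\{\hat v_n(x),\sigma_{\min}^2\},$$

$$a_n(x)=\rho_n\|x\|_{V_n^{-1}},\qquad b_n(x)=\rho_n\|x\|_{W_n^{-1}}.$$

We weight observations by an optimistic estimate of the mean squared residual,

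$$u_n(x)=\tilde v_n(x)+b_n(x)+a_n(x)^2.$$

An omitted argument means $x=x_n$. The updates are

$$V_{n+1}=V_n+\frac{x_nx_n^\top}{u_n},\qquad \hat\theta_{n+1}=\hat\theta_n+V_{n+1}^{-1}x_n\frac{r_n-\hat\mu_n}{u_n},$$

$$W_{n+1}=W_n+\frac{x_nx_n^\top}{u_n^2},\qquad \hat\psi_{n+1}=\hat\psi_n+W_{n+1}^{-1}x_n\frac{(r_n-\hat\mu_n)^2-\hat v_n}{u_n^2}.$$

#### 4.1.2 Confidence Sets

Define the normalized errors

$$e_n(x)=\frac{\hat\mu_n(x)-\mu(x)}{\sqrt{u_n(x)}},\qquad e_n'(x)=\frac{\hat v_n(x)-v(x)}{u_n(x)}.$$

The total error and the relative width are

$$\mathcal E_n(x)=\sqrt{e_n(x)^2+e_n'(x)^2},\qquad w_n(x)=\sqrt{\frac{a_n(x)^2}{u_n(x)}+\frac{b_n(x)^2}{u_n(x)^2}}.$$

Let $Q_n=\|\hat\theta_n-\theta_*\|_{V_n}^2$ and $Q_n'=\|\hat\psi_n-\psi_*\|_{W_n}^2$. Call round $n$ *valid* if $Q_n,Q_n'\le\rho_n^2$. In a valid round, Cauchy–Schwarz gives, for every $x$ in the unit ball,

$$\mathcal E_n(x)\le w_n(x)\le\sqrt2,\qquad v(x)+(\hat\mu_n(x)-\mu(x))^2\le u_n(x).\tag{1}$$

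**Theorem 1.** *With probability at least $1-\delta$, every round $n$ is valid and satisfies $\sum_{i\le n}\mathcal E_i^2\le\rho_n^2$.*

**Remark 1.** Summing squared widths would bound the prediction error only by $\rho_n^4$. The sharper bound $\rho_n^2$ is what yields the optimal power of $\log T$.

The proof rests on three lemmas. Write

$$g_n=\frac{\|x_n\|^2_{V_{n+1}^{-1}}}{u_n},\qquad g_n'=\frac{\|x_n\|^2_{W_{n+1}^{-1}}}{u_n^2},$$

and let $G_n=g_n+g_n'$, $Y_n=1+Z_n^2$ and $P_n=8Q_n+Q_n'$.

**Lemma 1.** *For all $n$, we have $g_n,g_n'\le\rho_n^{-2}\le1/4$, and*

$$\sum_{i\le n}G_i\le2d\log(1+\kappa n/d),\qquad \sum_{i\le n}w_i^2\le\rho_n^4.$$

*Proof.* This is a log-determinant argument. See Appendix A.1. ∎

**Lemma 2.** *In a valid round,*

$$P_{n+1}-P_n\le-\tfrac12\mathcal E_n^2+U_n+2G_nY_n^2,$$

*where $\mathbb E[U_n\mid\mathcal F_n^+]=0$ and $|U_n|\le9\mathcal E_nY_n$.*

*Proof.* The normalized squared residual has bias $e_n^2$, and the decrease of $Q_n$ pays for it. See Appendix A.2. ∎

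**Lemma 3.** *Let $X_n=U_n+2G_nY_n^2\mathbf 1\{Y_n\le\rho_n^2\}$ and $\lambda=1/(4C_0)$. In a valid round,*

$$\mathbb E[e^{\lambda X_n}\mid\mathcal F_n^+]\le\exp\big(\lambda(13G_n+\mathcal E_n^2/4)\big).$$

*Proof.* See Appendix A.3. ∎

*Proof of Theorem 1.* Let $I_n$ indicate that round $n$ is valid, which is an $\mathcal F_n$-measurable event. By Lemma 3 and Ville's inequality, with probability at least $1-\delta/2$,

$$\sum_{i\le n}I_i\big(X_i-13G_i-\mathcal E_i^2/4\big)\le4C_0\log(2/\delta)\quad\text{for all }n.$$

Since $\mathbb Ee^{Y/4}\le2$, we also have $\sum_n\mathbb P(Y_n>\rho_n^2)\le\sum_n2e^{-\rho_n^2/4}\le\delta/2$. We may thus assume that the display holds and that $Y_n\le\rho_n^2$ for all $n$.

Round 1 is valid because $P_1\le9$. If rounds $1,\dots,n$ are valid, then Lemmas 1 and 2 give

$$P_{n+1}+\tfrac14\sum_{i\le n}\mathcal E_i^2\le9+26d\log(1+\kappa n/d)+4C_0\log(2/\delta)\le\rho_n^2/4.$$

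Hence round $n+1$ is valid, and both claims follow by induction. ∎

### 4.2 Heteroscedastic Design Policy

#### 4.2.1 An Oracle Policy

An oracle that knows the parameters repeats a minimizer of $p_t$ and obtains expected lifetime $h_t^*$. We charge each round with its relative excess risk over that choice:

$$c_n=h^*_{t(n)}\,\mathbb E[p_{t(n)}(x_n)\mid\mathcal F_n]-1\in[0,H].$$

**Lemma 4.** *Every policy satisfies $\mathbb E\,\mathrm{Regret}_T=\mathbb E\sum_{n\le N_T}c_n$. With probability at least $1-2\delta$, for all $T$,*

$$\mathrm{Regret}_T\le2\sum_{n\le N_T}c_n+4H\log\frac1\delta,\qquad N_T\le2\Lambda_T+2H\log\frac1\delta.$$

*Proof.* Each user reneges exactly once, so the risks of that user's rounds sum to one in expectation. See Appendix A.4. ∎

It therefore suffices to control the risk multiplicatively. Fix $\beta$, and let $p(\mu,v)=\Phi((\beta-\mu)/\sqrt v)$ and $F=\log(e/p)\ge1$.

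**Theorem 2.** *For all $\mu$ and all $v>0$,*

$$|\partial_\mu F|\le\min\{F,\sqrt{3F}\}/\sqrt v,\qquad|\partial_vF|\le F/v.\tag{2}$$

*Suppose that $v_1,v_2\ge u/2>0$ and $(\mu_1-\mu_2)^2/u+(v_1-v_2)^2/u^2\le\mathcal E^2$. Let $p_i,F_i$ be the values at $(\mu_i,v_i)$. Then $|\log(F_2/F_1)|\le3\mathcal E$. If also $F_1\mathcal E\le1/12$, then*

$$|\log(p_2/p_1)|\le1/3,\qquad|p_2/p_1-1|\le5F_1\mathcal E.$$

*When $v_1=v_2$, the last bound improves to $5\sqrt{F_1}\,\mathcal E$.*

*Proof.* We bound the Gaussian hazard rate and integrate along a segment. See Appendix A.5. ∎

#### 4.2.2 The HR-Design Policy

Let $m=\min\{K,2d\}$. For $x\in\mathcal X_{t(n)}$, define

$$\hat p_n(x)=\Phi\Big(\frac{\beta_{t(n)}-\hat\mu_n(x)}{\sqrt{\tilde v_n(x)}}\Big),\qquad \hat F_n(x)=\log\frac e{\hat p_n(x)},\qquad \hat\ell_n=\max_x\hat F_n(x),$$

$$\Delta_n(x)=\frac{\hat p_n(x)}{\min_{x'}\hat p_n(x')}-1,\qquad \zeta_n(x)=\Big(\frac x{\sqrt{u_n(x)}},\frac x{u_n(x)}\Big),\qquad \gamma_n=\frac{\sqrt{mn}}{\hat\ell_n\rho_n}.$$

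**Algorithm 1 (HR-Design).** In each round $n$:

1. *Probing round.* If $\max_xw_n(x)\hat F_n(x)>1/12$, play a maximizer.
2. *Design round.* Otherwise, draw $x_n$ from a distribution $\pi$ on $\mathcal X_{t(n)}$ that maximizes the concave function
$$\log\det\mathbb E_\pi[\zeta_n(x)\zeta_n(x)^\top]-\gamma_n\mathbb E_\pi\Delta_n(x).$$
The determinant is taken on the span of the vectors $\zeta_n(x)$.
3. Observe $r_n$ and update the estimators of Section 4.1.1.

**Lemma 5.** *If all rounds are valid, then at most $256\ell^2\rho_N^4$ of the first $N$ rounds are probing rounds, and every design round has $\hat\ell_n\le4\ell/3$.*

*Proof.* See Appendix A.6. ∎

**Lemma 6.** *Let $\bar{\mathcal E}_n^2=\mathbb E[\mathcal E_n^2\mid\mathcal F_n]$. In a valid design round,*

$$c_n\le4m/\gamma_n+35\gamma_n\hat\ell_n^2\bar{\mathcal E}_n^2.$$

*Proof.* The design bounds the error at the optimal action by the error at the sampled action. See Appendix A.7. ∎

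### 4.3 Regret Analysis

**Theorem 3.** *Let $\Xi_T=d\log(3\kappa HT)+\log(1/\delta)$. For adaptive users, with probability at least $1-4\delta$, HR-Design satisfies, for all $T$,*

$$\mathrm{Regret}_T\le C\Big(\ell\sqrt{\min\{K,d\}\,\Lambda_T\,\Xi_T}+H\ell^2\,\Xi_T^2\Big).$$

*In particular, for $T\ge2$ and $\delta=1/T$,*

$$\mathbb E\,\mathrm{Regret}_T\le C\Big(d\ell\sqrt{HT\log(3\kappa HT)}+d^2H\ell^2\log^2(3\kappa HT)\Big).$$

*Proof.* Work on the events of Theorem 1 and Lemma 4, and put $N=N_T$. Apply Lemma A.1 to the variables $I_n\mathcal E_n^2\in[0,2]$. Outside a further event of probability $\delta$,

$$\sum_{n\le N}\bar{\mathcal E}_n^2\le2\rho_N^2+4\log(1/\delta)\le3\rho_N^2.$$

The map $n\mapsto\rho_n^2$ is increasing, concave and positive at zero. Hence both $\rho_n$ and $\sqrt n/\rho_n$ increase. By Lemmas 5 and 6, the sum of $c_n$ over design rounds is at most

$$\frac{4\ell}3\sum_{n\le N}\Big(4\rho_n\sqrt{\frac mn}+\frac{35\sqrt{mn}}{\rho_n}\bar{\mathcal E}_n^2\Big)\le151\,\ell\rho_N\sqrt{mN}.$$

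Probing rounds add at most $256H\ell^2\rho_N^4$.

The bound on $N$ in Lemma 4 implies

$$1+\kappa N/d\le3\kappa HT\big(1+\log(1/\delta)/d\big),$$

so $\rho_N^2\le C\,\Xi_T$. Substituting into Lemma 4 proves the first claim, since $\sqrt{m\,\Xi_TH\log(1/\delta)}\le2H\Xi_T^2$. For the second claim, the failure event contributes at most $4\delta HT=4H$. ∎

**Remark 2.** The noise levels enter only through $\log\kappa$. The leading term depends on the actual oracle lifetimes through $\Lambda_T$.

**Remark 3.** Suppose that $\phi_*$ is known. Set $\hat v_n=v$ and $b_n=0$, which deletes the primed terms in Section 4.1. The last claim of Theorem 2 then lets us replace $\hat\ell_n$ by $\hat\ell_n^{1/2}$ in $\gamma_n$ and in Lemma 6. The leading factor $\ell$ in Theorem 3 becomes $\sqrt\ell$.

Theorem 5 shows that $\ell$ is necessary when $\phi_*$ is unknown. Thus, for large action sets, learning the variance costs at least a factor of order $\sqrt{\log H}$. It costs no extra power of $\log T$, since ordinary linear bandits already require $\sqrt{T\log T}$ (Li et al., 2019).

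For oblivious users, one factor $d$ can be replaced by $\log K$.

**Theorem 4.** *Let $2\le K<\infty$. There is a policy, HR-Elim, which knows $H$ and $T$ and uses one action per user, such that for oblivious users and all $T\ge T_*(f,L,d,K,H)$,*

$$\mathbb E\,\mathrm{Regret}_T\le C\ell\sqrt{d\log K\cdot HT\log T}.$$

*Proof.* A small group of pilot users provides a point at which to linearize the lifetime. Every other user then yields one almost unbiased observation of an expected lifetime, with variance at most $4H\ell^2$. We apply layered elimination to these observations. The policy and the complete proof are in Appendix A.8. ∎

## 5 Lower Bounds

Fix $f$, $L$, $d\ge2$, $K\ge2$ and $H\ge4$. Let $\mathfrak R_T$ be the infimum over policies of the largest expected regret over oblivious instances with these parameters.

**Theorem 5.**

*(a) If $T\ge\max\{256d^2/\tau^2,\ d\ell\}$, then*

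$$\mathfrak R_T\ge c\,\ell\sqrt{d\min\{d,\log K\}\,HT\log(\tau^2HT/d^2)}.$$

*(b) If $K\ge2^d$ and $f(0)\le1/(8\log H)$, then $\mathfrak R_T\ge cH\min\{T,d^2/\log H\}$ for every $T$.*

*Proof.* For (a), successive groups of users test successive digits of $\phi_*$. For (b), the policy needs many rounds to find any action with a small risk. See Appendix A.9. ∎

The instances have $|\beta_t|\le\sqrt{2f(0)\log H}$, so they belong to the model of Hsieh et al. with this value of $B$.

**Corollary 1.** *For all sufficiently large $T$,*

$$c\le\frac{\mathfrak R_T}{\log H\sqrt{d\min\{d,\log K\}HT\log T}}\le C.$$

*If $K\ge2^d$, then $T\ge(\kappa dH/\tau)^4$ suffices, and the same rate holds for adaptive users. If moreover $\tau\ge1/2$ and $f(0)\le1/(8\log H)$, then for every $T$, $\mathfrak R_T$ equals $\min\{HT,\ d\sqrt{HT}+d^2H\}$ up to factors polylogarithmic in $\kappa HT$.*

*Proof.* The first claim combines Theorems 3, 4 and 5(a).

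If $T\ge(\kappa dH/\tau)^4$, then $\log(3\kappa HT)$ and $\log(\tau^2HT/d^2)$ are both of order $\log T$. Also $d^2H\le\sqrt T$, so the second term of Theorem 3 is at most a constant times the first.

For the last claim, the upper bound follows from Theorem 3 and $\mathrm{Regret}_T\le HT$. The lower bound follows from Theorem 5(b) when $T\le256d^2H$, and from Theorem 5(a) otherwise. ∎

## 6 Concluding Remarks

Several questions remain. First, the match up to constants requires large $T$. For short horizons a logarithmic gap remains, and we have not made the threshold in Theorem 4 explicit. Second, the optimal dependence on intermediate values of $K$ is open for adaptive users, and the results of Jin (2026) suggest that it differs from the oblivious case. Finally, our constants are conservative, and we have not evaluated the policies numerically.

## A Appendix

### A.1 Proof of Lemma 1

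By the Sherman–Morrison formula,

$$\frac{g_n}{1-g_n}=\frac{a_n^2}{\rho_n^2u_n},\qquad\frac{g_n'}{1-g_n'}=\frac{b_n^2}{\rho_n^2u_n^2}.$$

Both are at most $\rho_n^{-2}\le1/4$. It follows that $w_n^2\le\frac43\rho_n^2G_n$.

Next, $g_n\le-\log(1-g_n)=\log(\det V_{n+1}/\det V_n)$, and likewise for $g_n'$ and $W_n$. Since $u_i\ge\sigma_{\min}^2$, the AM–GM inequality for eigenvalues bounds each of $\det V_{n+1}/\det V_1$ and $\det W_{n+1}/\det W_1$ by $(1+\kappa n/d)^d$. Summing gives both remaining claims. ∎

### A.2 Proof of Lemma 2

We use the least squares identity that underlies the analysis of Lai and Wei (Ann. Statist., 1982). Suppose that

$$A_+=A+zz^\top,\qquad D_+=D+A_+^{-1}z(\eta-e),\qquad e=D^\top z,\qquad g=\|z\|^2_{A_+^{-1}}.$$

Expanding the square gives

$$\|D_+\|_{A_+}^2-\|D\|_A^2=-(1-g)e^2+2(1-g)e\eta+g\eta^2.\tag{3}$$

Drop the index $n$ and put $\omega=\sqrt{v(x_n)/u_n}$. By (1), $\omega^2+e^2\le1$. Identity (3) applies to $Q$ with $z=x/\sqrt u$ and $\eta=\omega Z$. It applies to $Q'$ with $z=x/u$, error $e'$ and $\eta'=(\omega Z-e)^2-\omega^2$.

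The conditional mean of $\eta'$ is $e^2$. By Cauchy–Schwarz, $(\omega Z-e)^2\le Y$, so $|\eta'|\le Y$ and $|\eta'-e^2|\le Y$. Set

$$U=16(1-g)e\omega Z+2(1-g')e'(\eta'-e^2).$$

Then $U$ has conditional mean zero. Since $|Z|\le Y/2$, we have $|U|\le(8|e|+2|e'|)Y\le9\mathcal EY$. Using $g,g'\le1/4$,

$$P_{n+1}-P_n\le-6e^2-\tfrac34e'^2+2|e'|e^2+U+2GY^2.$$

Finally, $2|e'|e^2\le e'^2/4+4e^4\le e'^2/4+4e^2$. ∎

### A.3 Proof of Lemma 3

Since $\mathcal E\le\sqrt2$ and $G\le2/\rho_n^2\le1$, we have

$$|X|\le17Y,\qquad X^2\le162(\mathcal E^2+G)Y^4.$$

The conditional mean of $X$ is at most $2G\,\mathbb EY^2=12G$. We use $e^s\le1+s+\frac12s^2e^{|s|}$ and $17\lambda\le1/4$ to get

$$\mathbb E[e^{\lambda X}\mid\mathcal F_n^+]\le1+12\lambda G+\lambda^2C_0(\mathcal E^2+G)\le1+\lambda(13G+\mathcal E^2/4).\qquad∎$$

### A.4 Proof of Lemma 4

**Lemma A.1.** *Let $X_i\ge0$ be adapted, and let $\mathbb E_i$ denote expectation given the past. Suppose that $\mathbb E_iX_i^2\le b\,\mathbb E_iX_i<\infty$. With probability at least $1-\delta$, for all $n$,*

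$$\sum_{i\le n}\mathbb E_iX_i\le2\sum_{i\le n}X_i+2b\log(1/\delta).$$

*Proof.* The inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ gives $\mathbb E_ie^{-X_i/b}\le\exp(-\mathbb E_iX_i/(2b))$. Now apply Ville's inequality. ∎

Suppose that $t(n)=t$. From round $n$ on, this user reneges exactly once almost surely. Therefore

$$\mathbb E\Big[\sum_{i\ge n:\,t(i)=t}p_t(x_i)\,\Big|\,\mathcal F_n\Big]=1.\tag{4}$$

Let $D_t=\sum_{n:t(n)=t}c_n$. At the user's first round, (4) gives $\mathbb E[D_t\mid\mathcal G_t]=h_t^*-\mathbb E[s_t\mid\mathcal G_t]$. This proves the identity in the lemma.

By (4), the expected remaining part of $D_t$ is always at most $H$. Since $D_t^2\le2\sum_nc_n\sum_{i\ge n}c_i$, with both sums over this user's rounds, we get

$$\mathbb E[D_t^2\mid\mathcal G_t]\le2H\,\mathbb E[D_t\mid\mathcal G_t].$$

Lemma A.1 with $b=2H$ gives the first inequality.

Given $\mathcal G_t$, the lifetime $s_t$ is dominated by a geometric variable of mean $h_t^*$. For $\lambda=1/(2H)$, this yields

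$$\mathbb E[e^{\lambda s_t}\mid\mathcal G_t]\le\frac1{1-h_t^*(1-e^{-\lambda})}\le\frac1{1-\lambda h_t^*}\le e^{2\lambda h_t^*}.$$

Ville's inequality gives the bound on $N_T$. ∎

### A.5 Proof of Theorem 2

Let $z=(\mu-\beta)/\sqrt v$ and $\chi(z)=\Phi'(z)/\Phi(-z)$. Then

$$\partial_\mu F=\chi(z)/\sqrt v,\qquad \partial_vF=-z\chi(z)/(2v).$$

For $z\ge0$, the classical bounds $z\le\chi(z)\le(z+\sqrt{z^2+4})/2$ hold, the second due to Birnbaum (1942). They imply

$$\chi(z)\le1+z,\qquad z^2\le z\chi(z)\le1+z^2.\tag{5}$$

Also $\Phi(-z)\le\frac12e^{-z^2/2}$, so $F\ge(3+z^2)/2$. These facts give (2) for $z\ge0$. For $z<0$, we have $\chi(z)\le2\Phi'(z)$. Then $\chi(z)$ and $|z|\chi(z)$ are at most $1$, and (2) follows from $F\ge1$.

On the segment between the two points, the variance is at least $u/2$. By (2), $\log F$ varies there by at most

$$\sqrt2\,\frac{|\mu_1-\mu_2|}{\sqrt u}+2\,\frac{|v_1-v_2|}u\le3\mathcal E.$$

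If $F_1\mathcal E\le1/12$, then

$$|\log(p_2/p_1)|=|F_2-F_1|\le F_1(e^{3\mathcal E}-1)\le4F_1\mathcal E\le1/3.$$

If also $v_1=v_2$, we use $F\le e^{1/4}F_1$ on the segment to get $|F_2-F_1|\le\sqrt{6e^{1/4}F_1}\,\mathcal E\le4\sqrt{F_1}\,\mathcal E$. In both cases we finish with $|e^s-1|\le\frac54|s|$ for $|s|\le1/3$. ∎

### A.6 Proof of Lemma 5

Consider a valid round and an action with $w\le1/12$. For this action,

$$\min\{\tilde v,v\}\ge u-2b-a^2\ge u(1-2w-w^2)\ge u/2.\tag{6}$$

Moreover, $|\tilde v-v|\le|\hat v-v|$. So Theorem 2 applies to the points $(\hat\mu,\tilde v)$ and $(\mu,v)$ with $\mathcal E=\mathcal E_n(x)\le w$. It gives $\hat F\le e^{1/4}\ell\le4\ell/3$.

In a design round, every action has $w\le1/12$, which proves the second claim. In a probing round, the played action has either $w>1/12$ or $w>1/(12\hat F)\ge1/(16\ell)$. In both cases $w_n>1/(16\ell)$, so Lemma 1 gives the first claim. ∎

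### A.7 Proof of Lemma 6

Drop the indices, and let $\Sigma=\mathbb E_\pi[\zeta\zeta^\top]$. The span has dimension $k\le m$, and the case $k=0$ is trivial. The feasible pairs $(\Sigma,\mathbb E_\pi\Delta)$ form a compact set, so a maximizer exists. Its matrix $\Sigma$ is invertible on the span.

Differentiating the objective toward the point mass at $x$ gives

$$\|\zeta(x)\|^2_{\Sigma^{-1}}\le k+\gamma\Delta(x)-\gamma\,\mathbb E_\pi\Delta.$$

Taking an $x$ with $\Delta(x)=0$ shows that $\mathbb E_\pi\Delta\le m/\gamma$. Both $e(x)$ and $e'(x)$ are linear functions of $\zeta(x)$. By Cauchy–Schwarz, an optimal action $x^*$ therefore satisfies

$$\mathcal E(x^*)^2\le(m+\gamma\Delta(x^*))\,\bar{\mathcal E}^2.\tag{7}$$

Let $\hat p_{\min}=\min_x\hat p(x)$. By (6), Theorem 2 and $\hat F(x)\mathcal E(x)\le1/12$,

$$\frac{|p(x)-\hat p(x)|}{\hat p_{\min}}\le5\hat F(x)\mathcal E(x)(1+\Delta(x))\le5\hat\ell\,\mathcal E(x)+\frac{\Delta(x)}2.$$

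Consequently,

$$\frac{\mathbb E_\pi p-p(x^*)}{\hat p_{\min}}\le\frac{3m}{2\gamma}-\frac{\Delta(x^*)}2+5\hat\ell\bar{\mathcal E}+5\hat\ell\,\mathcal E(x^*).$$

By (7) and AM–GM, the last two terms sum to at most

$$\frac{1+m+\gamma\Delta(x^*)}{2\gamma}+25\gamma\hat\ell^2\bar{\mathcal E}^2.$$

The whole right side is thus at most $5m/(2\gamma)+25\gamma\hat\ell^2\bar{\mathcal E}^2$. Multiplying by $\hat p_{\min}/p(x^*)\le e^{1/3}<1.4$ proves the lemma. ∎

### A.8 Proof of Theorem 4

In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on $(f,L,d,K,H)$ but are uniform over instances.

Each user will be assigned to the pilot group or to one layer. Draw in advance an independent noise sequence for every pair of a user and a possible assignment, and use the sequence of the actual assignment. This does not change the law of the process.

**Step 1: pilot users.** Run the estimators of Section 4.1 with $\delta=1/T$, using only the first outcome of each pilot user. When user $t$ arrives, compute from their current values

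$$\omega(x)=\min\Big\{1,\frac{a(x)}{\sigma_{\min}}+\frac{b(x)}{\sigma_{\min}^2}\Big\},\qquad S_t=\Big\{x\in\mathcal X_t:\hat p(x)-\omega(x)\le\min_{x'}\big(\hat p(x')+\omega(x')\big)\Big\}.$$

If $\max_{S_t}\omega>T^{-1/3}$, make $t$ a pilot user and play a maximizer of $\omega$ on $S_t$.

All these decisions depend only on pilot noise. Condition on that noise and assume the event of Theorem 1. Its failure costs at most $H$ in expectation.

We have $|\partial_\mu p|\le1/\sigma_{\min}$ and $|\partial_vp|\le1/\sigma_{\min}^2$, so $|\hat p-p_t|\le\omega$. Hence $S_t$ contains an optimal action. A pilot action $x$ has excess risk at most $4\omega(x)$, and thus regret at most

$$4H^2\omega(x)\le4H^2T^{1/3}\omega(x)^2.$$

Moreover, $\omega=O(w)$. This is immediate if $w>1/12$, and otherwise it follows from $u\le2\sigma_{\max}^2$, which holds by (6). By Lemma 1, the pilot users cost $O(T^{1/3}\log^2T)$ in total.

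**Step 2: linearization.** Consider any other user and any $x\in S_t$. The point $(\hat\mu,\tilde v)$ is within $O(T^{-1/3})$ of $(\mu,v)$. For large $T$, we have $p\ge1/(2H)$ on the segment between them. The first two derivatives of $p$ are bounded on $v\ge\sigma_{\min}^2$, uniformly in $\beta$. So the first two derivatives of $h=1/p$ are $O(1)$ on that segment.

Let $\hat h,h_\mu,h_v$ be the value and the partial derivatives of $h$ at $(\hat\mu,\tilde v)$. Define

$$q_t(x)=\hat h-h_\mu\hat\mu+h_v(f(0)-\tilde v),\qquad z_t(x)=(h_\mu x,h_vx),\qquad\vartheta=(\theta_*,\psi_*).$$

The policy knows $q_t$ and $z_t$, and $\|z_t(x)\|=O(1)$. By Taylor's theorem,

$$h_t(x)=q_t(x)+z_t(x)^\top\vartheta+O(T^{-2/3}).\tag{8}$$

If $x$ is played until the user leaves, record the one-step corrected estimate

$$y_t=\hat h+\frac1{\hat h}\sum_{n:t(n)=t}g(r_n),\qquad g(r)=h_\mu(r-\hat\mu)+h_v\big((r-\hat\mu)^2-\tilde v\big).$$

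The mean of $g(r)$ is

$$\bar g=h_\mu(\mu-\hat\mu)+h_v(v-\tilde v)+O(T^{-2/3})=O(T^{-1/3}).$$

Wald's identity gives $\mathbb Ey_t=\hat h+\bar g\,h_t(x)/\hat h$. Therefore

$$\mathbb Ey_t=q_t(x)+z_t(x)^\top\vartheta+O(T^{-2/3}).\tag{9}$$

Let $\varepsilon=O(T^{-2/3})$ bound the errors in (8) and (9).

By (2),

$$\operatorname{Var}g(r)=h_\mu^2v+2h_v^2v^2+o(1)\le3h_t(x)^2\ell^2+o(1).$$

Write the sum in $y_t$ as $\sum(g(r_n)-\bar g)+s_t\bar g$. By Wald's second identity, the first part has second moment $h_t(x)\operatorname{Var}g(r)$. The second part is $o(1)$ in $L^2$. Hence, for large $T$,

$$\operatorname{Var}y_t\le\varsigma^2:=4H\ell^2.$$

We also need an exponential moment. We have $|g(r_n)|=O(Y_n)$. By Cauchy–Schwarz, for a small $\lambda>0$ depending only on $H$,

$$\mathbb E\exp\Big(\lambda\sum_{n:t(n)=t}Y_n\Big)\le\sum_{k\ge1}(1-1/H)^{(k-1)/2}\,(\mathbb Ee^{2\lambda Y})^{k/2}=O(1).$$

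So $\eta_t=y_t-\mathbb Ey_t$ satisfies $\mathbb Ee^{\lambda\eta_t}\le1+\lambda^2\varsigma^2/2+O(|\lambda|^3)$ near zero. Thus there is $\lambda_0>0$, independent of $T$ and of the instance, such that

$$\mathbb Ee^{\lambda\eta_t}\le e^{\lambda^2\varsigma^2}\qquad\text{for }|\lambda|\le\lambda_0.\tag{10}$$

**Step 3: layers.** Put

$$\epsilon_j=2^j\varsigma\sqrt{d\log K\log T/T},\qquad\alpha_j=4\varsigma\sqrt{j+\log K}.$$

Let $J=O(\log T)$ be the least index with $\epsilon_J\ge H$. Each layer $j\ge1$ runs a weighted ridge regression on its own users $s$:

$$A_j=\frac I{1+\sigma_{\max}^4}+\sum_s\nu_s^2z_sz_s^\top,\qquad\hat\vartheta_j=A_j^{-1}\sum_s\nu_s^2z_s(y_s-q_s).$$

Here $z_s$ and $q_s$ are evaluated at the played action. The weight

$$\nu_s=\min\{1,\ 1/(\|z_s\|_{A_j^{-1}}\log T)\}$$

is computed just before $s$ is added.

A user outside the pilot group starts with $S=S_t$ and $j=J$, and proceeds as follows.

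- If $j=0$, assign the user to layer 0 and play any action in $S$.
- Otherwise, if some $x\in S$ has $\alpha_j\|z_t(x)\|_{A_j^{-1}}>\epsilon_j$, play it and assign the user to layer $j$.
- Otherwise, the user *passes* layer $j$. Put $\check h(x)=q_t(x)+z_t(x)^\top\hat\vartheta_j$. Delete all $x$ with $\check h(x)<\max_S\check h-2\epsilon_j$, and move to layer $j-1$.

Ties are broken by a fixed rule.

**Step 4: errors within a layer.** If user $t$ passes layer $j$, let

$$X_{t,j}=\max_{x\in S}\big(|\check h(x)-h_t(x)|-\epsilon_j\big)_+,$$

with $S$ taken before deletion. Otherwise let $X_{t,j}=0$.

Condition further on the noise of all layers above $j$. Since the users are oblivious, this determines who reaches layer $j$ and with which sets. It also determines who is assigned to layer $j$ and with which actions, because that test uses only $A_j$. The variables $\eta_s$ of layer $j$ are therefore independent and satisfy (10).

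Fix a passing user and $x\in S$, and let $k_s=\nu_s^2z_t(x)^\top A_j^{-1}z_s$. Since $A_j$ only grows,

$$\sum_sk_s^2\le\frac{\epsilon_j^2}{\alpha_j^2},\qquad|k_s|\le\frac{\epsilon_j}{\alpha_j\log T}.$$

By (8), (9) and $\|\vartheta\|^2\le1+\sigma_{\max}^4$, the error $\check h(x)-h_t(x)$ differs from $\sum_sk_s\eta_s$ by at most

$$\varepsilon+(1+\varepsilon\sqrt T)\epsilon_j/\alpha_j.$$

This is at most $\epsilon_j/2$ for large $T$, because $\alpha_j\ge8$ and $\varepsilon=o(T^{-1/2})$.

Take $\lambda=4(j+\log K)/\epsilon_j$. Then $\lambda|k_s|=O(1/\sqrt{\log T})\le\lambda_0$, and (10) yields

$$\mathbb E\Big(\Big|\sum_sk_s\eta_s\Big|-\frac{\epsilon_j}2\Big)_+\le\frac2\lambda\exp\Big(-\frac{\lambda\epsilon_j}2+\frac{\lambda^2\varsigma^2\epsilon_j^2}{\alpha_j^2}\Big)\le\frac{\epsilon_je^{-j}}K.$$

Summing over actions and layers gives $\sum_j\mathbb EX_{t,j}\le\epsilon_0\sum_{j\ge1}(2/e)^j\le3\epsilon_0$.

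**Step 5: summation.** Passing layer $i$ lowers $\max_Sh_t$ by at most $2X_{t,i}$. It leaves only actions within $4\epsilon_i+2X_{t,i}$ of the previous maximum. A user assigned to layer $j$ thus has regret at most $8\epsilon_j+2\sum_iX_{t,i}$. For $j=J$, this holds because $\epsilon_J\ge H$.

Each user added to layer $j\ge1$ satisfies, at insertion,

$$\min\{\epsilon_j^2/\alpha_j^2,\ \log^{-2}T\}\le\nu_s^2\|z_s\|_{A_j^{-1}}^2\le1.$$

The determinant argument of Appendix A.1 bounds the sum of the middle terms by $4d\log(1+O(T))\le5d\log T$. So layer $j$ has at most $5d\log T\,(\alpha_j^2/\epsilon_j^2+\log^2T)$ users. The expected regret outside the pilot group is at most

$$14T\epsilon_0+40d\log T\sum_{j=1}^J\Big(\frac{\alpha_j^2}{\epsilon_j}+\epsilon_j\log^2T\Big)\le CT\epsilon_0+O(\log^3T).$$

Here we used $\sum_j\alpha_j^2/\epsilon_j\le64\varsigma^2\log K/\epsilon_0$ and $\sum_j\epsilon_j\le4H$. Finally, $T\epsilon_0=2\ell\sqrt{d\log K\cdot HT\log T}$ dominates all other terms for large $T$. ∎

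### A.9 Proof of Theorem 5

Define $z_H$ by $\Phi(-z_H)=1/H$. Since $H\ge4$, we have $z_H\ge2/3$. Integrating (5) gives $\ell\le1+\log2+z_H+z_H^2/2$. Together with the Gaussian tail bound, this shows that

$$\ell/6\le z_H^2\le2\log H.\tag{11}$$

**Part (a): parameters.** Set

$$k=\min\{d-1,\lfloor\log_2K\rfloor\},\qquad J=\lfloor(d-1)/k\rfloor,\qquad R=\tau^2HT/d^2,$$

$$M=\lfloor\log_{256}R\rfloor,\qquad T_0=\lfloor T/(JM)\rfloor,\qquad\epsilon=\frac k{6\sqrt{HT_0}},\qquad y_0=\frac{4\epsilon}3.$$

The hypotheses give $R\ge256H$, $M\ge1$ and $JM\le d(\ell+T/d^2)/5\le T$. Hence $T_0\ge T/(2JM)$, and

$$\epsilon\le\tfrac14\sqrt{dkM/(HT)}\le\tfrac14\sqrt{M/R}.$$

Using $\ell\le\log R$, $M\le\frac15\log R$ and $\log^3R\le1.35R$, we obtain $y_0\le1/(4\ell)$.

**Instances.** Split the first $Jk$ coordinates into $J$ blocks of size $k$. For $\xi\in\{\pm1\}^{M\times Jk}$, let $\theta_*=0$ and $\phi_*=L\bar\phi$, where

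$$\bar\phi_i=d^{-1/2}\sum_{q=1}^M\xi_{q,i}4^{-q}\quad(i\le Jk),\qquad\bar\phi_d=\tfrac12.$$

The other coordinates are zero, so $\|\bar\phi\|\le1$. Let $\bar\phi_i^{<j}$ be the same sum restricted to $q<j$.

Users arrive in stages $(j,b)\in[M]\times[J]$, in lexicographic order, with $T_0$ users per stage. Stage $(j,b)$ offers one context for each sign vector $a$ supported on block $b$:

$$x(a)=\frac{\epsilon4^j\sqrt d}{\tau k}\Big(a-2\sum_ia_i\bar\phi_i^{<j}\;\mathbf e_d\Big),$$

where $\mathbf e_d$ is the last basis vector. These contexts are admissible, because

$$\|x(a)\|\le2\epsilon4^M\sqrt{d/k}/\tau\le\tfrac12R^{1/4}\sqrt{M/R}\le1.$$

Any remaining users are offered only the zero context.

The variance of $x(a)$ is $f(0)(1+y)$, where

$$y=\frac\epsilon k\sum_ia_i\sum_{q\ge j}\xi_{q,i}4^{j-q}\in[-y_0,y_0].\tag{12}$$

Give every user the level $\beta=-z_H\sqrt{f(0)(1-y_0)}$. The risk is then

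$$p(y)=\Phi(-z(y))\ge1/H,\qquad z(y)=z_H\sqrt{(1-y_0)/(1+y)}.$$

By (5), (11) and $y_0\le1/4$,

$$\frac\ell{25}\le(\log p)'(y)=\frac{z\chi(z)}{2(1+y)}\le\frac{4\ell}3.$$

In particular, $p(y)\le e^{2/3}/H\le2/H$.

The inner sum in (12) has the sign of $\xi_{j,i}$ and magnitude at least $2/3$. So the optimal action has $a_i=-\xi_{j,i}$. Each wrong coordinate adds at least $4\ell\epsilon/(75k)$ to $\log(h_t^*p_t(x))$, which is a lower bound on $h_t^*p_t(x)-1$.

**Testing one digit.** Fix a stage $(j,b)$ and a coordinate $i$ in block $b$, and flip $\xi_{j,i}$. The contexts offered through the end of this stage do not change. Up to that time, the value of $y$ changes only in the stages $(j',b)$ with $j'\le j$, where it moves by $2\epsilon4^{j'-j}/k$.

For $|y|,|y'|\le1/4$,

$$\mathrm{KL}\big(\mathcal N(0,1+y)\,\|\,\mathcal N(0,1+y')\big)\le\frac{(y-y')^2}{2(1+y)(1+y')}\le(y-y')^2.$$

Each stage has at most $HT_0$ rounds in expectation, and departures are functions of the outcomes. By the chain rule, the two histories stopped at the end of stage $(j,b)$ have divergence at most

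$$\frac{16}{15}\,HT_0\,\frac{4\epsilon^2}{k^2}\le\frac18.$$

By Pinsker's inequality, their total variation distance is at most $1/4$. Now draw $\xi$ uniformly. The value of $a_i$ played most often in the stage is then wrong with probability at least $3/8$.

Let $n_0=\lceil HT_0/8\rceil$. The expected number of departures in the first $n_0-1$ rounds of the stage is at most $T_0/4$. By Markov's inequality, the stage has fewer than $n_0$ rounds with probability at most $1/4$. Hence, with probability at least $1/8$, coordinate $i$ is wrong in at least $n_0/2$ rounds.

Summing over stages and coordinates and applying Lemma 4,

$$\mathfrak R_T\ge JMk\cdot\frac{n_0}{16}\cdot\frac{4\ell\epsilon}{75k}\ge c\,\ell JMk\sqrt{HT_0}\ge\frac c2\,\ell\sqrt{Jk^2MHT}.$$

Part (a) follows from $Jk\ge d/4$, $k\ge\frac12\min\{d,\log K\}$ and $M\ge\frac12\log_{256}R$.

**Part (b).** Let $\sigma^2=f(0)$ and draw $\xi\in\{\pm1\}^d$ uniformly. Take

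$$\phi_*=0,\qquad\theta_*=2z_H\sigma\xi/\sqrt d,\qquad\beta_t=z_H\sigma,\qquad\mathcal X_t=\{a/\sqrt d:a\in\{\pm1\}^d\}.$$

By (11), $\|\theta_*\|\le1$. An action with $q=a^\top\xi/d$ has risk $\Phi(z_H(1-2q))$. So $h_t^*=H$, and the risk is at least $1/2$ whenever $q\le1/2$.

Flipping one sign of $\xi$ gives divergence $8z_H^2/d^2\le16\log H/d^2$ per round. Consider a round $n$ with $n-1\le d^2/(128\log H)$. Pinsker's inequality gives $\mathbb E[a_i\xi_i]\le1/4$ for each $i$, so $\mathbb Eq\le1/4$. Markov's inequality for $1+q$ then gives $\mathbb P(q\le1/2)\ge1/6$. Therefore

$$\mathbb Ec_n\ge\tfrac16(H/2-1)\ge H/24.$$

Since $N_T\ge T$, summing over these rounds and applying Lemma 4 proves part (b). ∎
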